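# How Many Bounds Does a Knapsack Cut Need? Mingling and Roth's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-integer rounding uses one bound of each variable, whereas mingling uses both bounds of some variables. We ask how far this idea must be taken to obtain strong cuts. Consider a mixed-integer knapsack set with integer coefficients of absolute value at most $\Delta$. Call a valid inequality a *$k$-cut* if it needs both bounds only for variables with at most $k$ distinct absolute coefficients. The mingling inequalities of the row are $k$-cuts with $k<\sqrt{2\Delta}$.

We show that the answer is governed by $r(\Delta)$, the largest size of a subset of $\{1,\dots,\Delta\}$ without a three-term arithmetic progression. On a mixed 0-1 example, all $k$-cuts together close only an $O((k+\sqrt\Delta)/r(\Delta))$ fraction of the integrality gap. Conversely, for fixed $\varepsilon,\eta>0$ and all $\Delta$ outside a set of upper logarithmic density at most $\eta$, a single $k$-cut with $k=O(r(\Delta)\log\Delta)$ closes a $1-\varepsilon$ fraction of the gap of any instance. For all large $\Delta$, some $k=o(\Delta)$ closes almost all of the gap, while closing all of it can require $k=\Omega(\Delta)$.

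**Keywords:** Cutting planes, mingling, variable bounds, progression-free sets.

## 1. Introduction

Many cutting planes are derived from the mixed-integer knapsack set

$$K=\{(x,s)\in\mathbb Z^N\times\mathbb R:\ ax+s\ge b,\ 0\le x\le u,\ s\ge0\}.\tag{1}$$

Throughout, the $a_i$ are nonzero integers with $|a_i|\le\Delta$, $b$ is real, and each $u_i$ is a positive integer or infinite.

A complemented mixed-integer rounding (MIR) inequality [18] uses one bound of each variable. The mingling procedure of Atamtürk and Günlük [4] uses both bounds of selected variables, and so recovers facets first found by lifting [3, 17]. It was extended to $n$-step mingling by Atamtürk and Kianfar [5]. Related lifted inequalities have recently been developed for nonlinear rows [16]. Here we study the limits of all procedures that use both bounds of only some variables.

Let us make this precise. A *$k$-relaxation* of $K$ is obtained by deleting bounds on $x$ so that the variables left with two finite bounds have at most $k$ distinct values $|a_i|$. The row, integrality and $s\ge0$ are retained. A *$k$-cut* is any linear inequality valid for some $k$-relaxation. Thus 0-cuts already include the constraints of (1), and every facet of every unbounded knapsack relaxation obtained after complementing variables. Every valid inequality is a $\Delta$-cut.

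Suppose that a linear objective has finite minima $z_{LP}<z_{IP}$ over the linear relaxation and over $K$. Let $z_k$ be its minimum subject to all $k$-cuts. We write

$$\phi(k,\Delta)=\inf\frac{z_k-z_{LP}}{z_{IP}-z_{LP}}$$

for the worst-case fraction of the gap closed, over all sets (1) and all such objectives.

A *progression* is a set $\{g-d,g,g+d\}$ with $d>0$, and $g$ is its *midpoint*. Let $r(n)$ be the largest size of a progression-free subset of $\{1,\dots,n\}$, and let $\delta(n)=r(n)/n$. Since $r$ is nondecreasing and subadditive,

$$\delta(2n)\le\delta(n),\qquad \delta(n)\le2\delta(m)\quad\text{for } m\le n.\tag{2}$$

By the theorems of Behrend [7] and of Kelley and Meka [15], there is a constant $\beta_0>0$ such that, for all large $n$,

$$e^{-3\sqrt{\log n}}\le\delta(n)\le e^{-(\log n)^{\beta_0}}.\tag{3}$$

Logarithms are natural. We prove the following.

* **Lower bound.** For $\Delta\ge45$, we have $\phi(k,\Delta)\le90(k+\sqrt\Delta)/r(\Delta)$ (Proposition 1).
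* **Upper bound.** For fixed $\varepsilon,\eta>0$, some $k=O(r(\Delta)\log\Delta)$ gives $\phi(k,\Delta)\ge1-\varepsilon$, for all $\Delta$ outside a set of upper logarithmic density at most $\eta$ (Corollary 1).
* **Short rows.** For rows with $a>0$ and $b\le5\min_i a_i$, and for all large $\Delta$, the worst-case $k$ needed to close any fixed fraction in $(0,1)$ of the gap is $\Theta(r(\Delta))$ (Propositions 1 and 3).
* **The convex hull.** Some $k=o(\Delta)$ gives $\phi(k,\Delta)\to1$ (Corollary 1), but $\phi(k,\Delta)<1$ whenever $k<\Delta/18-6$ (Proposition 2).

Mingling reaches $k=\Theta(\sqrt\Delta)$. A procedure that guarantees a constant fraction of the gap must therefore use the bounds of almost quadratically more coefficients.

We know of no earlier estimates of $\phi$. The effect of bounds on corner relaxations was studied computationally by Fischetti and Monaci [12], and the strength of exact knapsack cuts by Fukasawa and Goycoolea [13]. The closest techniques come from algorithms. Progression-free sets and their generalizations are used in hardness reductions for subset sum [1]. Exchange arguments underlie the proximity theorem of Eisenbrand and Weismantel [10] and its refinements by additive combinatorics [8, 9, 14]. Those results describe one optimal solution. We must instead choose bounds that exclude all cheap infeasible solutions at once.

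Section 2 illustrates the idea on a small set. Sections 3 and 4 contain the lower and upper bounds. In Section 5 we apply them to mingling and MIR inequalities, and Section 6 lists what remains open.

## 2. A simple set

Consider the row

$$32x_2+33x_3+35x_5+36x_6+86y_2+84y_3+80y_5+78y_6+s\ge150$$

with binary $x$ and $y$. The coefficient of $x_g$ is $30+g$, and that of $y_g$ is $90-2g$. A subset of the coefficients with sum 150 would have to come from two variables $x_g,x_{g'}$ and one variable $y_h$ with $g+g'=2h$. As $\{2,3,5,6\}$ is progression-free, every binary point misses 150 by at least one.

This conclusion needs both bounds of each $x_g$. If $x_2\le1$ is deleted, then $32+32+86=150$. If $x_6\ge0$ is deleted instead, the identity $2+6=3+5$ gives $32+33+35-36+86=150$. Thus upper bounds matter because there are no progressions, and lower bounds matter because there are equal sums of pairs. A large progression-free set has both properties.

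Conversely, suppose that we add a variable with coefficient 34. Then two copies of 33 can be exchanged for 32 and 34, provided that these are unused. The upper bounds of Section 4 rest on this exchange.

## 3. Lower bounds

In this section $v$ denotes the vector of all integer variables, and the row is written $av+s\ge b$. Note that $2s+av-b\ge|av-b|$ on the linear relaxation, with equality for $s=(b-av)^+$.

### 3.1. Closing part of the gap

It is not enough to show that each $k$-relaxation is weak. We need a single point that lies in the convex hulls of all of them.

**Proposition 1.** *For every $\Delta\ge45$ there are a mixed 0-1 set (1), with $a>0$ and $b\le5\min_i a_i$, and an objective such that $z_{LP}=0$, $z_{IP}=1$ and*

$$z_k\le\frac{90(k+\sqrt\Delta)}{r(\Delta)}\qquad\text{for all }k\ge0.$$

*Proof.* Let $n=\lfloor\Delta/45\rfloor$, $m=3n$ and $Q=5m$. Take a progression-free set $B\subseteq\{1,\dots,n\}$ of size $r(n)$, and put

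$$A=\{3h-1,\ 3h:\ h\in B\}.$$

We call $3h-1$ and $3h$ *twins*. If $g+g'=2g''$ in $A$, then the three numbers agree modulo 3, and so they are equal by the choice of $B$. Hence $A$ is progression-free. As $\Delta\le90n$, we have $|A|=2r(n)\ge r(\Delta)/45$.

Let $K$ have binary variables and the row

$$\sum_{g\in A}(Q+g)x_g+\sum_{g\in A}(3Q-2g)y_g+s\ge5Q.\tag{4}$$

The coefficients are distinct and lie between $Q$ and $3Q\le\Delta$. We minimize $2s+av-b$.

First we show that no binary $v$ has $av=b$. Two $y$-variables weigh at least $6Q-4m>5Q$. Four $x$-variables weigh at most $4Q+4m<5Q$, and five weigh more than $5Q$. So exactly one $y_h$ equals 1. The $x$-variables must then weigh $2Q+2h$. This requires exactly two of them, with $g+g'=2h$, which is impossible.

Let $e_g$ and $f_g$ be the unit vectors of $x_g$ and $y_g$. For twins $g,g'$, the point $e_g+e_{g'}+f_g$ misses $b$ by one, so $z_{IP}=1$. Put

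$$p^g=2e_g+f_g,\qquad v^*=\frac1{|A|}\sum_{g\in A}p^g,\qquad s^*=\frac{k+\sqrt\Delta}{|A|}.$$

Then $ap^g=b$ and $0\le v^*\le1$, so $z_{LP}=0$. The objective value of $(v^*,s^*)$ is $2s^*$. It remains to show that this point lies in the convex hull of any given $k$-relaxation.

Let $D$ be the set of $g$ for which $x_g$ keeps both bounds, so that $|D|\le k$. Let $L$ be the set of $g$ for which $x_g$ keeps only its upper bound. Choose a maximal family of disjoint four-element subsets $\{g_1,g_2,g_3,g_4\}$ of $L$ with $g_1+g_2=g_3+g_4$, and let $L'$ be the rest of $L$. Distinct pairs with the same sum are disjoint, so all pairs in $L'$ have different sums. Therefore $\binom{|L'|}2\le2m$, and

$$|L'|\le2\sqrt m+1\le\sqrt\Delta.$$

Call the elements of $D\cup L'$ *bad*. We modify the points $p^g$ in two steps, neither of which changes their sum.

In the first step, for each chosen quadruple, let $w=e_{g_1}+e_{g_2}-e_{g_3}-e_{g_4}$. Note that $aw=0$. Subtract $w$ from $p^{g_1}$ and $p^{g_2}$, and add it to $p^{g_3}$ and $p^{g_4}$. Each resulting point has one entry $-1$, on a variable without a lower bound, and is otherwise binary. Now the point indexed by $g$ satisfies all retained bounds unless $g$ is bad.

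In the second step, consider each pair of twins $g,g'$ that contains a bad element, say $g$. Add $e_{g'}-e_g$ to the point indexed by $g$, and subtract it from the point indexed by $g'$. The first point becomes binary. So does the second, unless $g'$ belongs to a quadruple. In that case its entries $(x_g,x_{g'})$ change from $(0,1)$ to $(1,0)$, because $g$ belongs to no quadruple.

All points now satisfy the retained bounds. Each pair treated in the second step has one point with $av=b+1$ and one with $av=b-1$. All other points have $av=b$. Thus at most $k+\sqrt\Delta$ points need $s=1$, and the others are feasible with $s=0$. Averaging them, and increasing $s$ if necessary, gives $(v^*,s^*)$. □

### 3.2. Closing all of the gap

To obtain the convex hull exactly, a constant fraction of all possible coefficients may need both bounds. In the next construction a strictly convex cost takes the place of progression-freeness.

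**Proposition 2.** *For every $n\ge6$ there is a set (1) with $\Delta=18n+1$ and $u\le2$ whose convex hull has a facet that is not a $k$-cut for any $k<n-5$. Consequently, for every $\Delta$, $\phi(k,\Delta)<1$ whenever $0\le k<\Delta/18-6$.*

*Proof.* Let $b=24n+5$, and use the following variables.

| Variable | Indices | Coefficient | Upper bound |
|---|---|---|---|
| $x_g$ | $1\le g\le n$ | $6(2n+g)$ | 1 |
| $w_g$ | $1\le g\le n$ | $6(2n+g)+1$ | 2 |
| $z$ | | $2$ | 1 |
| $y_h$ | $2\le h\le n-1$ | $3-6(2h)$ | 1 |
| $y'_h$ | $1\le h\le n-1$ | $4-6(2h+1)$ | 1 |

Define the linear forms

$$\tau=\sum_g w_g+2z+3\sum_h y_h+4\sum_h y'_h,$$

$$\Phi=\sum_g g^2(x_g+w_g)-2z-\sum_h2h^2y_h-\sum_h\bigl(h^2+(h+1)^2\bigr)y'_h.$$

Consider an integer point within the bounds with $av=b$. Then $\tau\equiv5\pmod6$, so $\tau\ge5$. We claim that $\Phi\ge0$ if $\tau=5$.

In that case at most one of the variables $y_h,y'_h$ is positive, and

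$$\sum_g(2n+g)(x_g+w_g)=4n+\rho.$$

Here $\rho=2h$ if $y_h=1$, $\rho=2h+1$ if $y'_h=1$, and $\rho=0$ otherwise. Since $\rho<2n$, the left side consists of exactly two terms $2n+g$ and $2n+g'$, counted with multiplicity. Hence $g+g'=\rho$, and $\rho\ne0$.

If $y_h=1$, then $\Phi=(g-g')^2/2-2z$. This is nonnegative, because $z=1$ forces $w=0$, and then $g-g'$ is even and nonzero. If $y'_h=1$, then $z=0$ and $\Phi=((g-g')^2-1)/2\ge0$. This proves the claim.

There are finitely many integer vectors within the bounds. Choosing first $M_1$ and then $M_2$ large enough, we obtain the valid inequality

$$\Phi+M_1(\tau-5)+M_2(2s+av-b)\ge0.\tag{5}$$

It is tight at the following points of $K$, for which we list the nonzero entries:

$$\begin{array}{lll}
P_h^1:& y_h=z=x_{h-1}=x_{h+1}=1,& 2\le h\le n-1,\\
P_h^2:& y_h=1,\ w_h=2,& 2\le h\le n-1,\\
P_h^3:& y'_h=w_h=x_{h+1}=1,& 1\le h\le n-1,\\
P_h^4:& y'_h=w_{h+1}=x_h=1,& 1\le h\le n-1.
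\end{array}$$

Since $\operatorname{conv}(K)$ is a full-dimensional polyhedron, (5) is a positive combination of facet-defining inequalities, each tight at all these points. In one such inequality, let $\pi_g$, $\pi'_g$ and $\zeta$ be the coefficients of $x_g$, $w_g$ and $z$. Comparing $P_h^3$ with $P_h^4$ shows that $\pi'_g-\pi_g$ is a constant $\alpha$. Comparing $P_h^1$ with $P_h^2$ then shows that

$$\pi_{h-1}-2\pi_h+\pi_{h+1}=2\alpha-\zeta=:\omega\qquad(2\le h\le n-1).$$

For (5) itself this second difference is 2. So one of the facets has $\omega>0$, and we fix it.

Let $2\le g\le n-4$. In $P_g^1$, set $x_{g-1}=x_{g+1}=0$ and $x_g=2$. The new point violates the facet by $\omega$, and the only constraint of $K$ that it violates is $x_g\le1$. In $P_{g+3}^4$, set $(x_g,\dots,x_{g+3})=(-1,1,1,0)$. This point violates the facet by $2\omega$, and the only constraint of $K$ that it violates is $x_g\ge0$. Thus the facet needs both bounds of $n-5$ variables with distinct coefficients.

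Finally, there are finitely many $k$-relaxations, and their convex hulls are rational polyhedra. If the $k$-cuts implied the facet inequality, it would be a positive combination of finitely many of them, and hence a multiple of one of them. Using its left side as the objective, we get $z_k<z_{IP}$ for $k<n-5$. The last assertion follows with $n=\lfloor(\Delta-1)/18\rfloor$. □

## 4. Upper bounds

We now show that the construction of Proposition 1 is close to the worst possible. Fix a set (1), an objective with gap $G=z_{IP}-z_{LP}>0$, and $0<\varepsilon<1$. We construct one $k$-relaxation on which the objective is at least $z_{LP}+(1-\varepsilon)G$. That inequality is then a $k$-cut.

### 4.1. Releasing midpoints

Write the row as $ax+s-t=b$ with $t\ge0$, and take an optimal basis of the linear relaxation. Since $G>0$, the basic variable is an integer variable, say $x_0$, with a fractional value $\xi$. Complement the nonbasic variables that are at their upper bounds. Substitute $x_0=\lfloor\xi\rfloor+x^+-x^-$, where $0\le x^+\le u_0-\lfloor\xi\rfloor$ and $0\le x^-\le\lfloor\xi\rfloor$. We omit $x^-$ if $\xi<1$.

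Keep the names $a,b,u,x$ for the transformed data. After subtracting $z_{LP}$ and minimizing over $s$ and $t$, the objective is

$$F(x)=cx+c_s(b-ax)^++c_t(ax-b)^+,\qquad c,c_s,c_t\ge0,\quad|b|<\Delta.\tag{6}$$

We have $F(x)\ge G$ for all integer $x$ with $0\le x\le u$. We shall delete only upper bounds, and never those of $x^\pm$.

If $c_i\ge G$, then every nonnegative point with $x_i\ge1$ has $F(x)\ge G$. We therefore delete the upper bounds of these variables and ignore them from now on.

We view $x\in\mathbb Z_+^N$ as a multiset with $x_i$ *units* of weight $a_i$. The first lemma is a standard reordering argument, as in [10].

**Lemma 1.** *Let $F$ be any function of the form (6). For every $x\in\mathbb Z^N_+$ there is an integer $x'$ with $0\le x'\le x$, $F(x')\le F(x)$, $|ax'|<2\Delta$, and fewer than $4\Delta$ units.*

*Proof.* Among the integer points $0\le x'\le x$ with $F(x')\le F(x)$, take one with the fewest units. If $ax'\ge2\Delta$, removing a positive unit leaves the total weight above $b$ and does not increase $F$. The case $ax'\le-2\Delta$ is symmetric. Thus $|ax'|<2\Delta$.

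Order the units by taking a positive one when the partial sum is at most zero, and a negative one otherwise, for as long as this is possible. The partial sums stay in $(-\Delta,\Delta]$, and afterwards they move monotonically to $ax'$. They are distinct, since units of total weight zero could be removed. Hence there are fewer than $4\Delta$ of them. □

A *value* is a signed integer that occurs as a coefficient. For each value $g$, choose a cheapest variable with coefficient $g$ as its *representative*, and let $c(g)$ be its cost.

We shall form disjoint *classes* of values, none containing $\pm a_0$. Each class $A$ will have a *price* $p_A\ge\max_{g\in A}c(g)$. Put $\tilde c_i=\max\{c_i,p_A\}$ if $a_i\in A$, and $\tilde c_i=c_i$ if $a_i$ is in no class. Let $\tilde F\ge F$ be the function (6) with costs $\tilde c$. Every unit of a class $A$ now costs at least $p_A$, and its representatives cost exactly $p_A$.

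To *release* a value in a class is to delete the upper bounds of all variables with that coefficient. Let $R$ be the set of integer points satisfying the remaining bounds. It corresponds to a $k$-relaxation, where $k$ is the number of values not released. By Lemma 1, $\tilde F$ attains its minimum on $R$.

**Lemma 2.** *Suppose that, for some positive integer $T$:*

*(i) every released value is the midpoint of at least $T$ progressions in its class;*

*(ii) for every minimizer $x$ of $\tilde F$ on $R$, there is a minimizer $x'\le x$ with at most $T$ units in each class that contains a released value.*

*Then $\tilde F\ge G$ on $R$.*

*Proof.* Choose a minimizer $x$ with the least excess $\sum_i(x_i-u_i)^+$. Passing to $x'$ does not increase the excess, so we may assume that $x$ satisfies the limits in (ii).

Suppose that $x_i>u_i$. Then $g=a_i$ is released and $x_i\ge2$. By (i), the class of $g$ contains $T$ disjoint pairs $\{g-d,g+d\}$. At most $T-2$ units of this class have a weight other than $g$, so for one of the pairs neither value is used.

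Replace two units of $x_i$ by one unit of each of the two representatives. The total weight is unchanged, $\tilde F$ does not increase, and the excess decreases. This is a contradiction. Hence $x\le u$, and $\tilde F(x)\ge F(x)\ge G$. □

### 4.2. Short rows

We first treat rows that are satisfied by a bounded number of units. Row (4) is of this type, with $h=5$.

**Proposition 3.** *Suppose that in (1) we have $a>0$ and $b\le h\min_i a_i$, where $h$ is a positive integer. Then a single $k$-cut with $k\le11h^{3/2}r(\Delta)/\varepsilon$ closes a $1-\varepsilon$ fraction of the gap.*

*Proof.* Let $b^0$ be the original right-hand side. The basic solution has weight $b^0$, so at most $h$ variables were complemented. Leave the values with the same absolute value as a complemented or basic coefficient out of all classes. This concerns at most $h+1$ absolute values.

The negative units of a point of $R$ then have total weight at least $b-b^0$, and any $h$ positive units weigh at least $b^0$. Consequently, removing all but $h$ positive units increases neither $F$ nor $\tilde F$.

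For each remaining value $g$, round $c(g)$ up to a multiple of $\varepsilon G/h$. Values with the same rounded cost form a class with that price. There are at most $h/\varepsilon+2$ classes. Release each value that is the midpoint of at least $h$ progressions in its class.

Lemma 2 applies with $T=h$. A point of $R$ with at most $h$ positive units satisfies $G\le\tilde F\le F+\varepsilon G$. Hence $F\ge(1-\varepsilon)G$ on $R$.

Let $S$ be the set of unreleased values of a class. It contains at most $h|S|$ progressions. Keep each element independently with probability $q=(2h)^{-1/2}$, and delete one element from each surviving progression. The result is progression-free and has expected size at least $q|S|-q^3h|S|=q|S|/2$. Thus $|S|\le3\sqrt h\,r(\Delta)$, and

$$k\le h+1+3(h/\varepsilon+2)\sqrt h\,r(\Delta)\le11h^{3/2}r(\Delta)/\varepsilon.\qquad\square$$

### 4.3. General rows

In general, a solution may contain many units. We show that it cannot contain many units of a class with many released values. For this we use a theorem of Erdős and Graham [11]: if $0<g_1<\dots<g_n$ are integers with greatest common divisor 1 and $n\ge2$, then every integer greater than $2g_{n-1}\lfloor g_n/n\rfloor-g_n$ is a nonnegative integer combination of them. Dividing by the greatest common divisor gives the following form, which is trivial for $n=1$.

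**Lemma 3** [11]. *Let $n$ distinct integers in $[1,L]$ have greatest common divisor $d$. Then every multiple of $d$ that is at least $2L^2/n$ is a nonnegative integer combination of them.*

**Lemma 4.** *Let $\lambda$ be a positive integer and $\Delta/\lambda<L\le\Delta$. Let $A$ be a class with positive price, contained in $(L/2,L]$ or in $[-L,-L/2)$, with $n\ge\Delta/\lambda$ released values. If $x$ minimizes $\tilde F$ on $R$ and $|ax|<2\Delta$, then $x$ has fewer than $28\lambda$ units in $A$.*

*Proof.* By symmetry, assume that $A$ is positive. Suppose that $x$ has at least $28\lambda$ units in $A$. We form $\lceil3L/n\rceil\le4L/n$ disjoint blocks of units of $x$, each as follows.

1. Take four units of $A$. Their weight exceeds $2L$.
2. Add negative units until the weight is below $2L$. It is then at least $2L-\Delta$.
3. While the weight is below $L$, add units of $A$.

A finished block has weight in $[L,2L)$. It contains at least four and at most $4+2\Delta/L\le6\Delta/L$ units of $A$.

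We check that the units do not run out. The blocks use at most $24\Delta/n\le24\lambda$ units of $A$. So at least $4\lambda$ units of $A$ always remain, and they weigh more than $2\lambda L>2\Delta$. Whenever a negative unit is required, the units already used have positive total weight. If no negative unit remained, we would have $ax>2\Delta$.

Let $d$ be the greatest common divisor of the released values of $A$. Then $d\le L/n$. Among any $d$ blocks, some nonempty subfamily has weight divisible by $d$. Extract such subfamilies until fewer than $d$ blocks are left. We obtain $j>2L/n$ blocks whose total weight $W$ is divisible by $d$ and satisfies

$$2L^2/n<jL\le W<2jL.$$

By Lemma 3, $W$ is a sum of released values of $A$. Each of these exceeds $L/2$, so the sum has fewer than $4j$ terms. Replace the $j$ blocks by the corresponding units of the representatives.

The new point lies in $R$ and has the same total weight. The removed units cost at least $4jp_A$, and the added units cost less. This contradicts the minimality of $x$. □

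The sampling argument of Proposition 3 would now lose a factor $\sqrt\lambda$. We avoid this with the averaging method of Varnavides [19].

**Lemma 5.** *Let $M,T$ be positive integers with $MT\le L$. Let $S$ be a set of integers in $[1,L]$, each of which is the midpoint of fewer than $T$ progressions in $S$. Then $|S|\le6L\,\delta(M)$.*

*Proof.* Take a prime $p$ with $2L<p\le4L$. Choose $\alpha\in\mathbb Z_p$ and $\gamma\in\mathbb Z_p\setminus\{0\}$ uniformly and independently, and let

$$X=\{j\in\{1,\dots,M\}:\ (\alpha+\gamma j)\bmod p\in S\}.$$

The expected size of $X$ is $M|S|/p$.

There are at most $M^2/4$ progressions in $\{1,\dots,M\}$. Each is mapped to a uniformly random one of the $p(p-1)$ ordered nonconstant progressions of $\mathbb Z_p$. As $p>2L$, those lying in $S$ are progressions of integers, and there are at most $2T|S|$ of them. Since $p-1\ge2MT$, the expected number of progressions in $X$ is at most

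$$\frac{M^2}4\cdot\frac{2T|S|}{p(p-1)}\le\frac{M|S|}{4p}.$$

Deleting one element from each shows that $r(M)\ge3M|S|/(4p)$, and the lemma follows. □

To state the general bound, define

$$M(\Delta)=\left\lceil\Delta e^{-9\sqrt{\log\Delta}}\right\rceil,\qquad\bar r(\Delta)=\Delta\,\delta(M(\Delta)).$$

Thus $\bar r(\Delta)$ is $r(\Delta)$ with the density measured at a slightly smaller scale.

**Proposition 4.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $\Delta$ and all $0<\varepsilon<1$. For every set (1) and every objective with a finite positive gap, a single $k$-cut with*

$$k\le C\varepsilon^{-1}\log(\Delta/\varepsilon)\,\bar r(\Delta)$$

*closes a $1-\varepsilon$ fraction of the gap.*

*Proof.* Let $\lambda=\lceil e^{4\sqrt{\log\Delta}}\rceil$, $T=28\lambda$ and $M=M(\Delta)$. For large $\Delta$ we have $MT\le\Delta/\lambda$. By (3), we also have $\lceil\log_2\lambda\rceil/\lambda\le\delta(M)$.

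Consider the $\lceil\log_2\lambda\rceil$ bands $(L/2,L]$ with $L=\Delta/2^j>\Delta/\lambda$, $j\ge0$. Consider also the prices

$$p_j=\frac{\varepsilon G}{8\Delta}\Bigl(1+\frac\varepsilon2\Bigr)^j,\qquad j\ge0.$$

To each value $g\ne\pm a_0$ with $|g|$ in a band, assign the least price that is at least $c(g)$. As $c(g)<G$, at most $J=O(\varepsilon^{-1}\log(\Delta/\varepsilon))$ prices occur. Values with the same sign, band and price form a class.

In a class $A$, let $A'$ be the set of midpoints of at least $T$ progressions in $A$. Release all of $A'$ if $|A'|\ge\Delta/\lambda$, and release nothing in $A$ otherwise.

Condition (i) of Lemma 2 holds by construction. Condition (ii) follows from Lemmas 1 and 4. Hence $\tilde F\ge G$ on $R$.

By Lemma 1, $F$ has a minimizer $x$ on $R$ with fewer than $4\Delta$ units. Since $\tilde c_i\le(1+\varepsilon/2)c_i+p_0$ for all $i$,

$$G\le\tilde F(x)\le(1+\varepsilon/2)F(x)+\varepsilon G/2.$$

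Therefore $F\ge(1-\varepsilon)G$ on $R$.

It remains to count the unreleased values. By Lemma 5, a class in the band $(L/2,L]$ has $|A\setminus A'|\le6L\delta(M)$. So it has at most $6L\delta(M)+\Delta/\lambda$ unreleased values. At most $2+2\Delta/\lambda$ values belong to no class. Summing over signs, prices and bands gives

$$k\le2+\frac{2\Delta}\lambda+2J\Bigl(12\Delta\,\delta(M)+\lceil\log_2\lambda\rceil\frac\Delta\lambda\Bigr)=O\bigl(J\,\bar r(\Delta)\bigr).\qquad\square$$

### 4.4. Comparing the two bounds

Behrend's bound prevents $\delta$ from dropping quickly at many scales. Balogh, Liu and Sharifzadeh [6] used this observation to count progression-free sets, and we use it to compare $\bar r$ with $r$. The *upper logarithmic density* of a set $E$ of positive integers is $\limsup_{X\to\infty}(\log X)^{-1}\sum_{\Delta\in E,\ \Delta\le X}1/\Delta$.

**Lemma 6.** *For every $\eta>0$, we have $\bar r(\Delta)\le4e^{30/\eta}\,r(\Delta)$ for all $\Delta$ outside a set of upper logarithmic density at most $\eta$.*

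*Proof.* Let $f(j)=-\log\delta(2^j)$. This function is nonnegative, and it is nondecreasing by (2). Take $n$ large and put $w=\lceil11\sqrt n\rceil$.

If $w\le j<n$ and $2^j\le\Delta<2^{j+1}$, then $M(\Delta)\ge2^{j-w}$. Applying (2) twice gives

$$\frac{\bar r(\Delta)}{r(\Delta)}=\frac{\delta(M(\Delta))}{\delta(\Delta)}\le4e^{f(j+1)-f(j-w)}.$$

By telescoping and (3),

$$\sum_{j=w}^{n-1}\bigl(f(j+1)-f(j-w)\bigr)\le(w+1)f(n)\le3(w+1)\sqrt{n\log2}\le30n.$$

At most $\eta n$ terms exceed $30/\eta$. So the exceptional $\Delta<2^n$ lie in at most $\eta n+w$ of the $n$ intervals $[2^j,2^{j+1})$. The reciprocals of the integers in such an interval sum to $\log2+O(2^{-j})$, and the lemma follows. □

**Corollary 1.**

*(a) If $k=o(r(\Delta))$, then $\phi(k,\Delta)\to0$ as $\Delta\to\infty$.*

*(b) For all $\varepsilon,\eta\in(0,1)$ there is a constant $C$ such that $\phi(Cr(\Delta)\log\Delta,\Delta)\ge1-\varepsilon$ for all $\Delta$ outside a set of upper logarithmic density at most $\eta$.*

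*(c) There is a constant $\beta>0$ such that $\phi\bigl(\Delta e^{-(\log\Delta)^\beta},\Delta\bigr)\ge1-1/\log\Delta$ for all large $\Delta$.*

*Proof.* Part (a) follows from Proposition 1, since $\sqrt\Delta=o(r(\Delta))$ by (3). Part (b) combines Proposition 4 with Lemma 6. For (c), apply Proposition 4 with $\varepsilon=1/\log\Delta$, bound $\delta(M(\Delta))$ by (3), and take any $0<\beta<\beta_0$. □

## 5. Connections with other inequalities

### 5.1. Mingling inequalities

We recall the construction of [4]. After complementing any variables, let $I$ and $J$ index the positive and negative coefficients, and suppose that $b\ge0$. Choose $I^+=\{1,\dots,n\}\subseteq\{i:a_i>b\}$, with $a_1\ge\dots\ge a_n$.

For each $j\in J$, take units of $1,\dots,n$ in this order, within their upper bounds, until their weight reaches $|a_j|$ or they run out. Let $\bar u_{ij}$ be the number of units of $i$ taken. The mingling inequality is

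$$\sum_{i\in I^+}b\Bigl(x_i-\sum_{j\in J}\bar u_{ij}x_j\Bigr)+\sum_{i\in I\setminus I^+}a_ix_i+\sum_{j\in J}\min\Bigl\{b,\ a_j+\sum_{i\in I^+}a_i\bar u_{ij}\Bigr\}x_j+s\ge b.\tag{7}$$

It is valid whether the upper bounds are finite or infinite. The two-step and $n$-step versions [4, 5] also depend on the upper bounds only through the numbers $\bar u_{ij}$. The symmetric versions, for $b\le0$, exchange the roles of the two signs.

**Proposition 5.** *Each of these inequalities, written for the row of (1) after any complementation and positive scaling, is a $k$-cut with $k<\sqrt{2\Delta}$.*

*Proof.* Scaling does not affect $\bar u$, and the symmetric case is the same with signs reversed. Let $p\in\{0,\dots,n\}$ be largest with $\sum_{i\le p}a_iu_i<\Delta$. Delete the upper bounds of all variables other than $1,\dots,p$.

If $p<n$, each greedy selection reaches $|a_j|\le\Delta$ using only variables $1,\dots,p+1$ within their original bounds. So no $\bar u_{ij}$ changes. This is also clear if $p=n$. Hence the inequality is valid for the relaxation.

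If $a_1,\dots,a_p$ take $k$ distinct values, then $k(k+1)/2<\Delta$. □

**Example 1.** The estimate is sharp up to an additive constant. Let $\Delta=n(n+1)/2$ with $n\ge3$, and consider the row

$$\sum_{i=2}^n ix_i-\Delta y+s\ge1$$

with binary variables. For $I^+=\{2,\dots,n\}$, inequality (7) is $\sum_ix_i-ny+s\ge1$. For $2\le i<n$, the points $(x,y,s)=(\mathbf 1+e_i,1,0)$ and $(e_n-e_i,0,0)$ satisfy the row and violate this inequality. They violate only the upper and only the lower bound of $x_i$, respectively. Thus $k\ge n-2>\sqrt{2\Delta}-3$ is necessary.

### 5.2. MIR inequalities and unbounded knapsack facets

Every inequality derived from the row after complementing variables and discarding the upper bounds is a 0-cut. This covers complemented MIR inequalities, their multi-step versions, and group cuts.

The 0-cuts also imply all split cuts. Indeed, the split closure of a polyhedron is the intersection of the split closures of its relaxations defined by linearly independent constraints [2]. Such a relaxation never contains both bounds of a variable.

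Propositions 1 and 5 and inequality (3) now give the following.

**Corollary 2.** *For the instance of Proposition 1, add to the linear relaxation all of its split cuts, all facets of all complemented unbounded knapsack relaxations, and all mingling inequalities of Proposition 5. Together they close at most a fraction $O(\sqrt\Delta/r(\Delta))=\Delta^{-1/2+o(1)}$ of the gap.*

## 6. Final remarks

Three scales appear in the use of bounds. Mingling uses both bounds for up to about $\sqrt{2\Delta}$ distinct coefficients. Closing a constant fraction of the gap can require order $r(\Delta)$ of them, and describing the convex hull can require order $\Delta$. For short rows, determining the order of the middle quantity is equivalent to determining the order of $r(\Delta)$, which is the quantitative problem behind Roth's theorem.

Two limitations remain. For general rows, we do not know whether the factor $\log\Delta$ or the exceptional set in Corollary 1(b) can be removed. Also, Corollary 2 concerns one round of cuts, with mingling applied to the given row. It does not cover mingling applied to new rows formed by aggregating that row with bounds or with earlier cuts.
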